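# Asymptotically Minimax Prediction of Markov Sources by Jeffreys Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact asymptotics of the minimax Kullback–Leibler risk for predicting the next symbol of a stationary Markov source. The result covers every FSMX model with memory and needs no mixing assumption. For models with at least three contexts, the risk is asymptotic to $\kappa(T)(\log n)/n$, where $\kappa(T)$ is given by a finite dimensional extremal problem on the state graph. A single modified Jeffreys mixture attains both this value and the minimax coding regret. For the binary first order chain, the risk is asymptotic to $(\log\log n)/(en)$, and the unmodified Jeffreys mixture attains it. We also show that every add-constant rule has the optimal order for first order chains with at least three states, which answers a question of Han, Jana and Wu. The add-1/2 rule, however, is not asymptotically minimax for any FSMX model with memory.

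## 1 Introduction

We study how well Bayes mixtures predict one symbol of a Markov source. Takeuchi, Kawabata and Barron [8], extending Xie and Barron [10], proved that a modified Jeffreys mixture asymptotically attains the minimax regret of an FSMX model. They also found that the Jeffreys prediction at one context depends on the counts at other contexts, and their simulation indicated an advantage over the add-1/2 rule. Regret is a sum over $n$ predictions, and in the worst-case regret this advantage is only an additive constant. We show that for a single prediction the choice of mixture changes the leading term.

For memoryless sources on $m$ symbols, the minimax risk of a single prediction is asymptotic to $(m-1)/(2n)$ [1]. Markov sources behave differently. Falahatgar, Orlitsky, Pichapati and Suresh [2] found the order $(\log\log n)/n$ for two states, and larger alphabets were considered in [4]. Han, Jana and Wu [3] found the order $(m^2/n)\log(n/m^2)$ for $m\ge3$ states, and treated chains of higher order as well. These results hold up to constant factors, so they do not identify an asymptotically minimax predictor.

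First, we find the asymptotic minimax risk for all FSMX models with at least three contexts, and a modified Jeffreys mixture which is minimax for risk and regret together (Theorem 1). The least favorable sources use some contexts as a slow clock, which hides the others until shortly before the prediction. Next, we show that the Jeffreys mixture itself is asymptotically minimax in the remaining case, the binary first order chain (Theorem 2). There the dependence between contexts found in [8] improves on the add-1/2 rule by an unbounded factor. Finally, we evaluate the add-constant rules (Theorem 3).

## 2 Preliminaries

Let $\mathcal X=\{0,\dots,k\}$ and $m=k+1\ge2$. An FSMX model [8, 9] is given by a context tree $T$ whose complete postfix set $\partial T$ has the following property: for each $s\in\partial T$ and $x\in\mathcal X$, the string $sx$ has a postfix $\tau(sx)\in\partial T$. We call the contexts *states* and assume $S=|\partial T|\ge2$. The *state graph* has an edge $e=(s,x)$ from $e^-=s$ to $e^+=\tau(sx)$ for each $s$ and $x$. It is strongly connected.

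At state $s$ the source emits $x$ with probability $\eta_s^x>0$. Let $\pi$ be the stationary distribution, and put $Q_e=Q_s^x=\pi_s\eta_s^x$. The flow $Q$ is *balanced*, that is, inflow equals outflow at every state. Conversely, every positive balanced flow of total mass one defines a source.

We observe $Y_n=(s_0,x^n)$, where $s_0\sim\pi$ and $s_t=\tau(s_{t-1}x_t)$. Let $n_s^x$ count the emissions of $x$ at $s$, and let $n_s=\sum_xn_s^x$. The risk of a predictor $q$ and the minimax risk are
$$R_n(q,\eta)=E\,D\big(\eta_{s_n}\,\|\,q(\cdot|Y_n)\big),\qquad \rho_n=\inf_q\sup_\eta R_n(q,\eta).$$
Our upper bounds extend by continuity to stationary sources with zero transition probabilities. Logarithms are natural, and $L=\log n$. Unless stated otherwise, positive constants $c,C$ may depend on the model, but not on $n$ or $\eta$.

The Jeffreys prior and the product Dirichlet prior are
$$w_J(\eta)=\frac1{C_J}\prod_s\pi_s^{k/2}\prod_x(\eta_s^x)^{-1/2},\qquad w_{(\alpha)}(\eta)\propto\prod_{s,x}(\eta_s^x)^{\alpha-1}.$$
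As in [8], mixtures use the likelihood conditional on $s_0$. We write $q_J$ for the predictor of $w_J$. The predictor of $w_{(\alpha)}$ is the add-$\alpha$ rule
$$q_\alpha(x|Y_n)=\frac{n_s^x+\alpha}{n_s+m\alpha},\qquad s=s_n.$$
The rule $q_{1/2}$ is that of Krichevsky and Trofimov [5], called the Laplace estimator in [8].

We use Theorem 1 of [8]. For fixed $0<\alpha<1/2$ there is $b>0$ such that the mixture with prior $(1-n^{-b})w_J+n^{-b}w_{(\alpha)}$ has maximum regret over all sequences equal to
$$\frac{kS}2\log\frac n{2\pi}+\log C_J+o(1).\tag{1}$$
This is also the minimax regret.

We now define the constants which govern prediction. An edge is *inner* to a set $A$ of states if both its ends lie in $A$. We call $A$ a *cluster* if it has an inner edge and its inner edges make it strongly connected. Put
$$d(A)=\#\{\text{inner edges of }A\}-|A|.$$
This is the number of parameters of a chain confined to $A$.

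A *slow system* consists of:

- disjoint clusters $A_1,\dots,A_r$;
- masses $p_i\ge0$ on these clusters, with sum one;
- flows $\lambda_e\ge0$ on the edges which are inner to no $A_i$.

Its *nodes* are the clusters and the remaining single states, which have mass zero. We require that the flow entering each node $V$ equal the flow $\lambda_V$ leaving it.

A slow system defines a continuous time process, started from the distribution $p$. It stays at $V$ for an exponential time with mean $p_V/\lambda_V$ (forever if $\lambda_V=0$), and then leaves along $e$ with probability $\lambda_e/\lambda_V$. Let $F_i\in[0,\infty]$ be the time of its first visit to $A_i$, where visits of length zero count. Eliminating the nodes of mass zero shows that $F_i$ is an absorption time of a finite continuous time chain. Its law therefore has a continuous density on $(0,\infty)$. Let $\phi_i$ be the value of this density at time 1. Taking suprema over all slow systems, define
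$$\kappa(T)=\frac12\sup\sum_id(A_i)\phi_i,\qquad \kappa'(T)=\frac k2\sup\sum_i|A_i|\phi_i.\tag{2}$$
We evaluate these constants for several models in Section 4.

## 3 Results

### 3.1 Minimax Risk

Define the modified Jeffreys prior
$$w_n^*=(1-1/L)\,w_J+(1/L)\,w_{(1/L)},$$
and let $q_n^*$ be its predictor.

**Theorem 1** *For every FSMX model with $S\ge3$, we have $0<\kappa(T)<\infty$ and*
$$\rho_n=\big(\kappa(T)+o(1)\big)\frac{\log n}n.$$
*The maximum risks of $q_n^*$ and of $q_{1/L}$ have the same asymptotics. The mixture with prior $w_n^*$ also attains the minimax regret (1).*

**Remark 1:** The form of $w_n^*$ comes from [8, 10], where the Dirichlet parameter is fixed. The pseudocount $1/\log n$ was used for two states in [2]. The lower bound develops the argument of [3], which uses one lazy state and conditional mutual information. One lazy state does not in general give the exact value (Section 4).

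### 3.2 Binary First Order Chain

**Theorem 2** *For $\mathcal X=\partial T=\{0,1\}$,*
$$\rho_n\sim\sup_\eta R_n(q_J,\eta)\sim\frac{\log\log n}{e\,n}.$$

**Remark 2:** The order was attained in [2] by a rule which treats sequences with at most one change of state separately. The Jeffreys mixture makes such an adjustment by itself, without knowing the horizon.

### 3.3 Add-Constant Rules

Let $F_s=\min\{t\ge0:s_t=s\}$ and $f_s(n)=P(F_s=n)$.

**Theorem 3** *(a) For each $\alpha>0$ there is $C_\alpha$, depending only on $\alpha$, such that for all FSMX models and all $n\ge1$,*
$$\sup_\eta R_n(q_\alpha,\eta)\le C_\alpha\frac{mS}n\log\Big(2+\frac n{mS}\Big).$$
*(b) For a fixed model, uniformly in $\eta$,*
$$R_n(q_{1/2},\eta)=\frac k2\sum_sf_s(n)\log^+(n\pi_s)+O(1/n).\tag{3}$$
*Moreover, $\sup_\eta R_n(q_{1/2},\eta)\sim\kappa'(T)(\log n)/n$, and $\kappa'(T)>\kappa(T)$.*

**Remark 3:** The upper bound of [3] averages the add-one rule over all sample sizes. Remark 1 of [3] asks whether an add-constant rule attains the optimal order without averaging. Part (a) with $S=m$ matches their lower bound throughout its range $3\le m\le\sqrt n/C$, so the answer is yes.

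## 4 Examples

Let $h_j$ be the supremum of $P(\zeta>1)/E\zeta$, where $\zeta$ ranges over absorption times with $0<E\zeta<\infty$ of continuous time chains with at most $j$ transient states. Gamma distributions and Markov's inequality give
$$\max_{a>0}\frac aj\,e^{-a}\sum_{i<j}\frac{a^i}{i!}\le h_j\le1.\tag{4}$$
In particular $h_j\to1$. Clearly $h_1=1/e$.

For $j=2$ the generator on the transient states has real eigenvalues $-a\le-b<0$. The density of $\zeta$ is a linear combination of the densities of $E_1/a$ and $E_1/a+E_2/b$, where $E_1,E_2$ are independent standard exponentials. Its signs at zero and near infinity show that both coefficients are nonnegative. Since $E_1/(E_1+E_2)$ is independent of $E_1+E_2$, the variable $\zeta$ is a scale mixture of $E_1+E_2$. Thus the lower bound in (4) is exact for $j=2$, and $h_2=0.41998\ldots$

In a slow system with $r$ clusters, suppose $\lambda_{A_i}>0$, and let $\zeta$ be the duration of an excursion away from $A_i$. An excursion spends mean time $p_V/\lambda_{A_i}$ at each other node $V$ which communicates with $A_i$. Hence $P(t<F_i<\infty)=\lambda_{A_i}E(\zeta-t)^+$, and
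$$\phi_i=\lambda_{A_i}P(\zeta>1)\le(1-p_i)h_{r-1}.\tag{5}$$
If $r=1$ or $\lambda_{A_i}=0$, then $\phi_i=0$. So the constants (2) are finite.

**Proposition 1** *For the first order chain with $m\ge3$ states,*
$$\kappa=\max_{1\le j\le m-2}\binom{m-j}2h_j.$$

*Proof:* Every nonempty set is a cluster, with $d(A)/2=\binom{|A|}2$. So we may assume that the clusters partition the states. The sum $\sum_i\binom{|A_i|}2\phi_i$ is convex in the sizes, and is therefore at most $\binom{m-r+1}2\max_i\phi_i$. Now apply (5) with $j=r-1$.

Conversely, run any absorbing chain on $j$ singletons. Let the other states form a cluster of mass zero, which restarts the chain upon absorption. This cluster has $\phi=P(\zeta>1)/E\zeta$. **Q.E.D.**

Thus $\kappa=1/e,\ 3/e,\ 6/e,\ 10/e$ for $m=3,4,5,6$. For $m\ge18$ a clock with two states beats a clock with one. As $m\to\infty$, we have $\kappa\sim m^2/2$.

Table 1 follows from the theorems by listing the clusters and applying (5). The value $2h_2$ is attained by three singletons of equal mass visited cyclically.

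| Model | $n\rho_n$ | $n\sup_\eta R_n(q_{1/2},\eta)$ |
|---|---|---|
| binary, first order | $e^{-1}\log\log n$ | $(2e)^{-1}\log n$ |
| $\partial T=\{1,10,00\}$ | $(2e)^{-1}\log n$ | $e^{-1}\log n$ |
| ternary, first order | $e^{-1}\log n$ | $2h_2\log n$ |

Table 1: Leading terms of the maximum risk

## 5 Proof of Theorem 1

We first express the risk through first visits to states (Lemmas 1 and 2). We then find the limit of the first visit probabilities (Lemma 3).

### 5.1 Excursions

Extend the stationary process to negative times, fix $s$, and condition on $s_n=s$. Let $\zeta_i$ be the length of the $i$th most recent excursion from $s$ to $s$, and let $\xi_i$ be its first symbol. The unconditional probability that the path ends with given excursions is $\pi_s$ times the product of their probabilities. Hence the pairs $(\xi_i,\zeta_i)$ are i.i.d., with $\xi_i\sim\eta_s$ and $E\zeta_i=1/\pi_s$.

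Put
$$Z_j=\zeta_1+\dots+\zeta_j,\qquad N=\max\{j:Z_j\le n\},\qquad G(t)=P(\zeta_1>t).$$
The counts $n_s^x$ are those of $\xi_1,\dots,\xi_N$. Also $f_s(n)=\pi_sG(n)$, which is nonincreasing and at most $1/n$. The following lemma deals with the dependence of $N$ on the symbols. Throughout, $J$ ranges over $1,2,4,\dots$.

**Lemma 1** *For $j\ge0$, let $\ell_j\ge0$ be a function of $\xi_1,\dots,\xi_j$, and put $\ell_J^*=\max_{J\le j+1<2J}\ell_j$. If $\|\ell_J^*\|_6\le\Lambda/J$ for all $J$, then for $n\ge8$,*
$$\Big|\pi_sE\ell_N-f_s(n)\sum_{0\le j<n\pi_s}E\ell_j\Big|\le\frac{C\Lambda}n.$$

*Proof:* Put $M=n\pi_s$. We must show that $E\ell_N-G(n)\sum_{j<M}E\ell_j=O(\Lambda/M)$.

Norris, Peres and Zhai [7] proved that a Markov chain with $S$ states, from any initial state, first hits a given state at time $t\ge1$ with probability at most $S/t$. Apply this after $\lfloor n/4\rfloor$ steps of an excursion, and use $G(t)\le1/(t\pi_s)$. We obtain
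$$P(\zeta_1=t)\le\frac C{nM}\qquad(n/2\le t\le n).\tag{6}$$
We split $E\ell_N$ into three parts.

(i) The event $N\ge M$ contributes at most $\sum_{J>M/2}\Lambda/J\le4\Lambda/M$.

(ii) The event $\{N<M,\ Z_N\le n/2\}$ contributes
$$\sum_{j<M}E\big[\ell_j\,G(n-Z_j)\,1\{Z_j\le n/2\}\big].$$
By (6) and $G(n)\le1/M$, the factor multiplying $\ell_j$ differs from $G(n)$ by at most $(C/M)\min(Z_j/n,1)$. Since $E\min(Z_j/n,1)^{6/5}\le j/M$, Hölder's inequality bounds the total difference by
$$\frac{C\Lambda}M\sum_{1\le j<M}\frac{(j/M)^{5/6}}j\le\frac{C\Lambda}M.$$

(iii) There remains the event $\{N<M,\ Z_N>n/2\}$. With $y=2J/M$, we claim that
$$P(N+1<2J,\ Z_N>n/2)\le Cy^{3/2}.\tag{7}$$
We may assume $\delta=\sqrt y<1/2$. Note that $\delta n\ge1$. By (6), the largest of $\zeta_1,\dots,\zeta_{2J}$ lies in $((1-\delta)n,n]$ with probability at most $C\delta y$.

Suppose that it lies elsewhere and the event in (7) occurs. Then the other lengths sum to more than $\delta n$. This follows from $Z_{2J}>n$ if the largest is at most $(1-\delta)n$, and from $n/2<Z_N\le n$ if it exceeds $n$. Hence $\sum_{i\ne l}\zeta_i\zeta_l>\delta n^2$, where $i,l\le2J$. This sum has mean at most $y^2n^2$, so Markov's inequality completes (7).

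By Hölder's inequality, part (iii) is at most $\sum_{J\le2M}C(\Lambda/J)(J/M)^{5/4}\le C\Lambda/M$. **Q.E.D.**

### 5.2 Loss at One Context

Write $j_x$ for the count of $x$ among $\xi_1,\dots,\xi_j$. Fix a constant $K\ge1$, and let $B\ge2$. Consider the following conditions on a distribution $q$, each required for all $x$:

- **(P1)** $|jq(x)-j_x|\le K$.
- **(P2)** $q(x)\ge1/((j+1)B)$.
- **(P3)** $q(x)\le K/(jL)$ whenever $j_x=0$ and $j\ge B$.

In the next lemma $C$ may depend on $K$, but not on $B$.

**Lemma 2** *(a) Let $\ell_j$ be the supremum of $D(\eta_s\|q)$ under (P1) and (P2), with an empty supremum taken as zero. Then $\|\ell_J^*\|_6\le C(\log B)/J$.*

*(b) If the supremum is also restricted by (P3), then for $0<M\le n$,*
$$\sum_{j<M}E\ell_j\le\frac12\Big(\sum_x\log^+(M\eta_s^x)-\log^+M\Big)+C\log B.$$

*Proof:* We have $\ell_0\le\log B$. For $j\ge1$, write
$$jD(\eta_s\|q)=\sum_xg(j\eta_s^x,jq(x)),\qquad g(y,z)=y\log(y/z)-y+z.$$
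Fix $x$, and put $y=j\eta_s^x$, $z=jq(x)\ge1/(2B)$ and
$$W=\frac{|j_x-y|+K}{1+\sqrt y}.$$
Then $|z-y|\le W(1+\sqrt y)$. By Doob's inequality and the binomial moment bounds, each moment of $\max_{J\le j+1<2J}W$ is bounded uniformly in $J$ and $\eta$.

For $y\le1$ we have
$$g(y,z)\le y\log(2B)+z.\tag{8}$$
For $y>1$ we have
$$g(y,z)\le\frac{(|j_x-y|+K)^2}{2y}+\frac{C(1+W)^5\log B}{\sqrt y}.\tag{9}$$
When $|z-y|\le y/2$, (9) is Taylor's formula. Otherwise $\sqrt y<4W$, and (9) follows from $g\le y\log(2By)+|z-y|$. In all cases $g\le C(1+W)^5\log B$, which proves (a).

Under (P3), $z\le(K+1)j_x+K\epsilon_j$, where $\epsilon_j=1$ for $j<B$ and $\epsilon_j=1/L$ otherwise. By (8), the indices $j<M$ with $y\le1$ contribute at most $C\log B$ to the sum in (b).

For $y>1$, the right side of (9) has mean at most $(1-\eta_s^x)/2+C(\log B)/\sqrt y$. Dividing by $j$ and summing over $1/\eta_s^x<j<M$ gives at most
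$$\tfrac12(1-\eta_s^x)\log^+(M\eta_s^x)+C\log B.$$
Finally, $\sum_x\eta_s^x\log^+(M\eta_s^x)\ge\log^+M-\log m$. **Q.E.D.**

**Proposition 2** *There is $K$ such that, for large $n$, both $q_n^*$ and $q_{1/L}$ satisfy (P1)–(P3) with $B=L^K$ on every sequence. Here $j$ and $j_x$ are the counts at the current state $s$.*

*Proof:* Put $\alpha=1/L\le1/4$. The claim is immediate for $q_\alpha$.

For $q_J$, use the coordinates $\theta_s^x=\log(\eta_s^x/\eta_s^0)$. In them the posterior density is proportional to $\prod_t\pi_t^{k/2}\prod_y(\eta_t^y)^{n_t^y+1/2}$. Its derivative in $\theta_s^x$ integrates to zero, so
$$\Big(j+\frac m2\Big)q_J(x|Y_n)=j_x+\frac12+\frac k2\sum_tE\Big[\frac{\partial\log\pi_t}{\partial\theta_s^x}\,\Big|\,Y_n\Big].$$
This is the identity behind the approximation formula of [8].

By the Markov chain tree theorem, $\pi_t=P_t/\sum_uP_u$, where each $P_t$ is a sum of monomials having at most one factor from the row $\eta_s$. The logarithmic derivative of each monomial lies in $[-\eta_s^x,1-\eta_s^x]$. Hence $|\partial\log\pi_t/\partial\theta_s^x|\le1$, and $q_J$ satisfies (P1). For $x=0$, change the reference symbol. Now $q_n^*=\omega q_J+(1-\omega)q_\alpha$, where $\omega$ is the posterior weight of the Jeffreys component. So $q_n^*$ satisfies (P1).

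Since $\Gamma(\alpha)^m/\Gamma(m\alpha)\le CL^k$, we have
$$w_J(\eta)\le CL^{kS}(\eta_s^x)^{1/4}w_{(\alpha)}(\eta).\tag{10}$$
Thus $L^{-1}w_{(\alpha)}\le w_n^*\le CL^{kS}w_{(\alpha)}$. This gives $q_n^*\ge cL^{-kS-1}q_\alpha$, and hence (P2).

If $j_x=0$, then (10) and Jensen's inequality under the Dirichlet posterior give $\omega\le CL^{kS+1}j^{-1/4}$. This is at most $C/L$ when $j\ge L^{4kS+8}$. Since $q_J(x|Y_n)\le C/j$ and $q_\alpha(x|Y_n)\le1/(jL)$, we obtain (P3). **Q.E.D.**

Lemmas 1 and 2 now give, for $q=q_n^*$ and $q=q_{1/L}$, uniformly in $\eta$,
$$R_n(q,\eta)\le\frac12\sum_sf_s(n)\Big(\sum_x\log^+(nQ_s^x)-\log^+(n\pi_s)\Big)+\frac{C\log L}n.\tag{11}$$

### 5.3 First Visits

Reducing a slowly mixing chain to a chain on clusters is a standard idea (see [6]). We prove the form which we need.

**Lemma 3** *Fix a slow system, and let the source depend on $n$. Suppose that $\pi(A_i)\to p_i$, that $nQ_e\to\lambda_e$ on the edges inner to no $A_i$, and that each $A_i$ is strongly connected by edges with $nQ_e\to\infty$. Then for $s\in A_i$ and $t>0$,*
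$$P(F_s\le tn)\to P(F_i\le t),\qquad nf_s(n)\to\phi_i.$$
*Moreover, $F_s/n\to0$ in probability from every initial state in $A_i$.*

*Proof:* Fix $\beta>0$ and put $\psi(v)=E[(1+\beta/n)^{-F_s}\mid s_0=v]$. Then $\psi(s)=1$, and for $v\ne s$,
$$\beta\pi_v\psi(v)=\sum_{e:\,e^-=v}nQ_e\big(\psi(e^+)-\psi(e^-)\big).\tag{12}$$
Every balanced flow $Q$ and every function $\chi$ satisfy
$$\sum_eQ_e\,\chi(e^-)\big(\chi(e^-)-\chi(e^+)\big)=\frac12\sum_eQ_e\big(\chi(e^+)-\chi(e^-)\big)^2.\tag{13}$$
Multiply (12) by $1-\psi(v)$ and sum over $v$. By (13),
$$\sum_enQ_e\big(\psi(e^+)-\psi(e^-)\big)^2\le2\beta.$$
So every limit point of $\psi$ is constant on each cluster and equals 1 on $A_i$. This proves the last assertion.

Now sum (12) over the states of a node $V\ne A_i$. If $V$ is a cluster, its inner edges contribute $\sum_{v\in V}\psi(v)\Delta_v$, where $\Delta_v$ is $n$ times the net inflow at $v$ through inner edges. The $\Delta_v$ sum to zero. They are bounded, because $Q$ is balanced and $nQ_e$ is bounded on all other edges meeting $V$. Hence this contribution tends to zero, and every limit point satisfies
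$$\beta p_V\psi(V)=\sum_{e\text{ leaving }V}\lambda_e\big(\psi(e^+)-\psi(V)\big)\quad(V\ne A_i),\qquad\psi(A_i)=1.$$

The transform $E[e^{-\beta F_i}\mid\text{start at }V]$ of the slow system satisfies the same equations. By (13), the difference $\chi$ of two solutions satisfies
$$\beta\sum_Vp_V\chi(V)^2+\frac12\sum_e\lambda_e\big(\chi(e^+)-\chi(e^-)\big)^2=0,$$
so it vanishes wherever $p_V>0$. Therefore $E(1+\beta/n)^{-F_s}\to Ee^{-\beta F_i}$ for all $\beta>0$. The continuity theorem for Laplace transforms gives the convergence of distribution functions. Since $f_s$ is nonincreasing and the limit density is continuous at 1, we get $nf_s(n)\to\phi_i$. **Q.E.D.**

### 5.4 Upper Bound

Take any sequence of sources, and pass to a subsequence along which $\pi$ converges and every $nQ_e$ converges in $[0,\infty]$. Call $e$ *frequent* if $nQ_e\to\infty$.

A balanced flow is a sum of at most $mS$ flows on simple cycles. So each frequent edge lies on a cycle of frequent edges. The connected components formed by the frequent edges are therefore disjoint clusters $A_i$. Together with the limits of the masses and of the remaining flows, they form a slow system to which Lemma 3 applies.

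If $\nu_s\ge1$ frequent edges leave $s$, the bracket in (11) is at most $(\nu_s-1)L+O(1)$. If none does, it is $O(1)$. Since $\sum_{s\in A_i}(\nu_s-1)\le d(A_i)$, we obtain
$$\limsup\frac nL R_n(q,\eta)\le\frac12\sum_id(A_i)\phi_i\le\kappa(T).$$
Applying this to sources which nearly maximize the risk proves the upper bound for both predictors.

For the regret, note that $w_{(1/4)}\le CL^{kS}w_{(1/L)}$. Hence, for every fixed $b>0$ and large $n$,
$$w_n^*\ge(1-1/L)\big((1-n^{-b})w_J+n^{-b}w_{(1/4)}\big).$$
So the mixture with prior $w_n^*$ attains (1).

### 5.5 Lower Bound

Fix a slow system. Since its clusters are strongly connected, $\lambda$ extends to a nonnegative balanced flow $\tilde\lambda$ on the state graph. Fix also a positive balanced flow $Q^0$.

Let $u_i$ be a positive transition law on the inner edges of $A_i$, and let $Q^{u_i}$ be its stationary flow. Choose the $u_i$ independently, each uniformly from a closed cube of dimension $d(A_i)$ in the interior of its parameter space. Define a source by
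$$Q\ \propto\ \sum_i(p_i+1/L)\,Q^{u_i}+\tilde\lambda/n+Q^0/n^2.\tag{14}$$
For each $u=(u_i)$, these sources satisfy the assumptions of Lemma 3. On $A_i$ we have $\pi_s\ge c/L$, and the transition probabilities differ from $u_i$ by $O(L/n)$.

The normalizing constant in (14) does not depend on $u$. Hence $\pi_s$ and $\eta_s$ depend on $u_i$ only when $s\in A_i$. It follows that the $u_i$ remain independent under every posterior. Also, the posterior of $u_i$ equals its prior until $A_i$ is visited.

The Bayes risk at time $t$ is $I(u;x_{t+1}|Y_t)$. It is nonincreasing in $t$, because the source is stationary and a predictor may discard the first step. With $h=\lceil\delta n\rceil$ and $\delta>0$ fixed, the chain rule gives
$$\rho_n\ge\frac1hI(u;Y_{n+h}|Y_n)=\frac1h\sum_iI(u_i;Y_{n+h}|Y_n).\tag{15}$$

Suppose $d(A_i)\ge1$. Estimate $u_i$ by the empirical frequencies of the first $\lceil n/L^2\rceil$ symbols emitted at each state of $A_i$. Call the estimate $\hat u_i$, and give it a fixed value if $Y_{n+h}$ has too few visits. Let $\mathcal E_i$ be the event that $A_i$ is unvisited up to time $n$ and $|\hat u_i-u_i|\le L^2/\sqrt n$.

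A ball of this radius has prior probability at most $C(L^2/\sqrt n)^{d(A_i)}$. Apply the inequality $D(P\|P')\ge P(\mathcal B)\log(1/P'(\mathcal B))-\log2$ to the posteriors at times $n+h$ and $n$, with $\mathcal B$ the ball around $\hat u_i$. This gives
$$I(u_i;Y_{n+h}|Y_n)\ge P(\mathcal E_i)\Big(\frac{d(A_i)}2-o(1)\Big)L-\log2.$$

By Lemma 3, all states of $A_i$ are visited within $o(n)$ steps of the first entrance, in probability. The required further visits to $s$ take mean time $O(n/(L^2\pi_s))=o(n)$. The successive symbols emitted at $s$ are i.i.d., so the estimation error is $O(L/\sqrt n)$ in probability. Using Lemma 3 for each $u$ and then Fatou's lemma, we get
$$\liminf P(\mathcal E_i)\ge P(1<F_i<1+\delta).$$
Insert this into (15) and let $\delta\to0$. We obtain $\liminf n\rho_n/L\ge\frac12\sum_id(A_i)\phi_i$, as required.

It remains to show that $\kappa(T)>0$. If $m\ge3$, let $A$ consist of the states reached by long words over $\{1,2\}$. If $m=2$ and $S\ge3$, we may assume that $0$ is not itself a context, and let $A$ consist of the states reached by long words without $00$. In both cases $A$ is a cluster with exponentially many paths, so $d(A)\ge1$.

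The state reached by a long run of zeros lies outside $A$ and is a cluster by itself. Give it mass one and $A$ mass zero, and take $\lambda$ from a closed walk through both. The first visit to $A$ then occurs at an exponential time, so its density at 1 is positive. This completes the proof of Theorem 1. **Q.E.D.**

## 6 Proofs of Theorems 2 and 3

### 6.1 Proof of Theorem 2

Put $a=\eta_0^1$ and $b=\eta_1^0$. Then
$$w_J\propto\frac1{(a+b)\sqrt{(1-a)(1-b)}}.$$
We show that the paths with $s_n=1$ contribute at most $(\pi_0/e+o(1))(\log L)/n$ to the risk, uniformly in $a$ and $b$. Adding the symmetric bound for $s_n=0$ proves the upper bound.

Let $j=n_1$ and $j_0=n_1^0$. Since $1/(a+b)$ decreases in $b$ and $b/(a+b)$ increases in $b$, comparison with beta distributions gives
$$\frac{j_0}{j+1/2}\le q_J(0|Y_n)\le\frac{j_0+1}{j+3/2}.\tag{16}$$

*Paths with $j_0\ge1$.* By (16), conditions (P1) and (P2) hold with constant $K$ and $B$. Let $\ell_j$ be the function in Lemma 2(a), multiplied by $1\{j_0\ge1\}$. The Cauchy–Schwarz inequality gives $E\ell_j\le C\min(1,\sqrt{jb})/(j+1)$. Since $\pi_1b\le a$, we get $\sum_{j<n\pi_1}E\ell_j\le C(1+na)$. Also $f_1(n)=\pi_0a(1-a)^{n-1}$. By Lemma 1 these paths contribute $O(1/n)$.

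*Paths with $j_0=0$.* The state sequence consists of $i$ zeros followed by $r\ge1$ ones, where $i+r=n+1$. The predicted probability of 0 is
$$z_r=\frac{E[V/(U+V)]}{E[1/(U+V)]}.$$
Here $U$ and $V$ are independent, $V\sim\mathrm{Beta}(1,r-\frac12)$, and $U\sim\mathrm{Beta}(2,i-\frac12)$ if $i\ge1$. If $i=0$, then $U\sim\mathrm{Beta}(1,\frac12)$. We claim that
$$\frac c{r\log(e(n+1)/r)}\le z_r\le\frac1{r+1/2},\tag{17}$$
$$z_r\le\frac1{(r-1/2)(\log(n/r)-3)}\qquad(r\le n/25).\tag{18}$$

The upper bound in (17) is (16). For the lower bound, note that $P(V\ge1/(4r))\ge3/4$, and that the density of $V$ is at most $2r$ on $[0,1/(2r)]$. Hence for fixed $u>0$,
$$E\frac V{u+V}\ge\frac c{1+ru},\qquad E\frac1{u+V}\le Cr\log\Big(1+\frac1{ru}\Big).$$
If $i\ge1$, then $P(U\le4/i)\ge1/2$ and $E(1/U)=i+1/2$. So the numerator of $z_r$ is at least $ci/(i+r)$, and by Jensen's inequality its denominator is at most $Cr\log(1+i/r)$. The inequality $(1+1/y)\log(1+y)\le1+\log(1+y)$ now gives (17). If $i=0$, integration over $U$ shows that the numerator is at least $cL/n$ and the denominator at most $CL$. This again gives (17).

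For (18), the numerator is at most one and $EU\le3/n$. By Jensen's inequality, the denominator is at least
$$\Big(r-\frac12\Big)\int_0^{1/r}\frac{1-rv}{3/n+v}\,dv\ge\Big(r-\frac12\Big)\Big(\log\frac nr-3\Big).$$

Put $D_r=(1-b)^{r-1}D(b\|z_r)$, with $D$ the binary divergence. The path contributes $\pi_0a(1-a)^{n-r}D_r$ if $r\le n$, and $\pi_1D_r$ if $r=n+1$. Since $z_r\le2/3$,
$$D(b\|z_r)\le b\log^+(b/z_r)+z_r+2z_r^2.\tag{19}$$
For $r>n/2$, (17) gives $D_r\le C/n$. The coefficients of the $D_r$ sum to at most one, so these paths contribute $O(1/n)$. For $r\le n/2$ we use
$$a(1-a)^{n-r}\le\frac1{e(n-r)}.\tag{20}$$

The sum $\sum_{r\ge1}b(1-b)^{r-1}|\log(br)|$ is bounded uniformly in $b$. Put $\delta=1/\log L$. By (17) and (19),
$$\sum_{\delta n<r\le n/2}D_r=O(\log(1/\delta))=o(\log L).$$

For $r\le\delta n$, put $\gamma=\max(1/\delta,nb)$. Since $n/r\le\gamma/(br)$, (17) gives
$$\log^+(b/z_r)\le\log\log\gamma+2|\log(br)|+C.$$
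So the first term of (19) contributes at most $\log\log\gamma+C$ to $\sum_{r\le\delta n}D_r$. The last term contributes $O(1)$. In the middle term, the indices $r>1/b$ contribute at most one, because $z_r\le b$ there. By (18), the other indices contribute at most
$$\sum_{r\le n/\gamma}z_r\le(1+o(1))(\log L-\log\log\gamma)+C.$$
Adding these bounds gives $\sum_{r\le\delta n}D_r\le(1+o(1))\log L$, uniformly in $b$. With (20), this proves the upper bound.

*Lower bound.* As in [2], we use widely separated values of $b$. Take $a=1/n$ and $b=L^{-2l}$, where $1\le l\le M=\lfloor L/(4\log L)\rfloor$. Then $\pi_0\to1$ uniformly in $l$. Define $z_r$ and $D_r$ as above, now for an arbitrary predictor. Its risk is at least
$$\pi_0a(1-a)^n\sum_{r\le n}D_r=\frac{1-o(1)}{en}\sum_{r\le n}D_r.$$
By the chain rule, the last sum is the divergence between the geometric law with parameter $b$ and the law with hazard rates $z_r$, both censored at $n+1$.

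The $M$ intervals $[L^{2l-1},L^{2l+1})$ are disjoint and lie in $[1,n]$. So one of them has probability at most $1/M$ under the second law. Under the corresponding geometric law it has probability $1-O(1/L)$. For that $l$ the divergence is at least $(1-o(1))\log M-\log2=(1-o(1))\log L$. **Q.E.D.**

### 6.2 Proof of Theorem 3

(a) In this part constants depend only on $\alpha$. Use the notation of Section 5.1, write $\eta^x=\eta_s^x$, and let $\ell_j$ be the loss of the add-$\alpha$ rule after $\xi_1,\dots,\xi_j$. Then $\ell_j\le\log(1+X_j)$, where
$$X_j=\sum_x\frac{(j_x+\alpha-(j+m\alpha)\eta^x)^2}{(j+m\alpha)(j_x+\alpha)}.$$

Let $b_x$ be the count of $x$ in the first $J-1$ symbols. Let $W_x$ be the maximum absolute value of the centered partial counts of $x$ over the next $J$ symbols. Then
$$\max_{J\le j+1<2J}X_j\le\frac C{J+m}\sum_x\frac{1+(m\eta^x)^2+(b_x+1-J\eta^x)^2+W_x^2}{b_x+1}.\tag{21}$$
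The variable $W_x$ is independent of $b_x$, and $EW_x^2\le4J\eta^x$. Also $E(b_x+1)^{-1}\le1/(J\eta^x)$. Expanding the square then gives $E[(b_x+1-J\eta^x)^2/(b_x+1)]\le1$. So the right side of (21) has mean at most $Cm/J$.

Replacing one symbol $\xi_i$ by an independent copy changes each count by at most one. Hence (21) remains true, with a larger $C$, when this replacement is made on the right side only. By Jensen's inequality,
$$E[\ell_J^*\mid\xi_i,\zeta_i]\le\log(1+Cm/J)\qquad\text{for every }i.$$
The indicator of $N+1<2J$ is at most $\min(1,Z_{2J}/n)$. Therefore
$$\pi_sE\ell_N\le\sum_J\min\Big(\pi_s,\frac{2J}n\Big)\log\Big(1+\frac{Cm}J\Big)\le\frac{Cm}n\log\Big(2+\frac{n\pi_s}m\Big).$$
For the last step, the ranges $J\le m$ and $J>\max(m,n\pi_s)$ contribute $O(m/n)$ in total, and each remaining term is $O(m/n)$. Summing over $s$ and using concavity proves (a).

(b) The rule $q_{1/2}$ satisfies (P1) and (P2) with constant $K$ and $B$. So Lemma 1 applies to its loss $\ell_j$ with $\Lambda=O(1)$. For an integer $M\ge1$, the sum $\sum_{j<M}E\ell_j$ is its redundancy on $M$ independent symbols.

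By Stirling's formula, its regret is $(k/2)\log M+O(1)$ on every string. The mean regret exceeds the redundancy by $M\,ED(\hat\eta_s\|\eta_s)$, where $\hat\eta_s$ is the empirical distribution. This lies in $[0,k]$ by the chi-square bound. Lemma 1 now gives (3).

Apply Lemma 3 to (3). The subsequence argument of Section 5.4 gives the upper bound $\kappa'(T)$. The sources (14), for which $\log(n\pi_s)\sim L$ on the clusters, give the matching lower bound.

If $\phi_i>0$, then $A_i$ is not the whole state set, so some edge leaves it. Hence
$$d(A_i)\le k|A_i|-1\le\Big(1-\frac1{kS}\Big)k|A_i|,$$
and $\kappa\le(1-1/(kS))\kappa'$. Finally $\kappa'>0$, by Theorem 1 if $S\ge3$ and by the value $1/(2e)$ if $S=2$. **Q.E.D.**

## 7 Concluding Remark

For FSMX models with memory, the leading term of the minimax prediction risk comes from contexts first seen shortly before the prediction. We have determined this term and attained it with Jeffreys mixtures. Two evaluations are left open. We do not know whether the lower bound in (4) is exact for $j\ge3$; if it is, Proposition 1 becomes fully explicit for every $m$. We also have not determined the maximum risk of the unmodified Jeffreys mixture for $S\ge3$.

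## References

[1] D. Braess & T. Sauer, "Bernstein polynomials and learning theory," *J. Approx. Theory*, vol. 128, pp. 187–206, 2004.

[2] M. Falahatgar, A. Orlitsky, V. Pichapati & A. T. Suresh, "Learning Markov distributions: Does estimation trump compression?" *Proc. IEEE International Symposium on Information Theory*, 2016.

[3] Y. Han, S. Jana & Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," *IEEE Trans. Inform. Theory*, vol. 69, 2023; arXiv:2106.13947.

[4] Y. Hao, A. Orlitsky & V. Pichapati, "On learning Markov chains," *Advances in Neural Information Processing Systems*, 2018; arXiv:1810.11754.

[5] R. E. Krichevsky & V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

[6] C. Landim & T. Xu, "Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction," *ALEA*, vol. 13, 2016.

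[7] J. Norris, Y. Peres & A. Zhai, "Surprise probabilities in Markov chains," *Combin. Probab. Comput.*, vol. 26, pp. 603–627, 2017.

[8] J. Takeuchi, T. Kawabata & A. R. Barron, "Properties of Jeffreys mixture for Markov sources," *Proc. IBIS2001*, 2001; journal version in *IEEE Trans. Inform. Theory*, vol. 59, pp. 438–457, 2013.

[9] M. J. Weinberger, J. Rissanen & M. Feder, "A universal finite memory source," *IEEE Trans. Inform. Theory*, vol. 41, pp. 643–652, 1995.

[10] Q. Xie & A. R. Barron, "Asymptotic minimax regret for data compression, gambling, and prediction," *IEEE Trans. Inform. Theory*, vol. 46, pp. 431–445, 2000.
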